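# Simplifying the Convergence Analysis of Derivative-Free Optimization with Dimension Reduction and Estimated Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convergence theorems of Hall and Carey for the derivative-free methods STARS, ASTARS and FAASTARS on noisy convex functions. We treat all three with one inequality, proved in three short steps without a smoothed objective. It gives their STARS theorem exactly as stated. Their ASTARS and FAASTARS theorems are false as printed, because the term involving the active subspace eigenvalues fails in a two-dimensional example. We prove both under the original hypotheses, with the other terms unchanged and with a corrected last term whose coefficient is sharp. The printed bounds follow verbatim whenever the two unstated assumptions of the original proof hold.

## 1. Introduction

In this paper, we give a short, self-contained convergence analysis for the algorithms in [7]. We first fix notation covering all three algorithms and recall what is claimed about them.

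### 1.1. Derivative-Free Optimization (DFO)

We assume:

(i.) $f:\mathbb R^P\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ attains its minimum $f^*$ at $x^*$;

(ii.) each evaluation of $f$ carries an independent additive noise draw with mean zero and variance $\sigma^2\in(0,\infty)$.

Let $S\subseteq\mathbb R^P$ be a subspace of dimension $n\ge1$. Given a step size $h$ and a smoothing factor $\mu$, consider

$$x_{k+1}=x_k-h\,\frac{f(x_k+\mu u_k)-f(x_k)+\eta_k}{\mu}\,u_k. \tag{1}$$

Here $u_k$ is a fresh standard Gaussian vector in $S$, and $\eta_k$ is the difference of two noise draws. No evaluation enters two difference quotients, so $x_k$, $u_k$ and $\eta_k$ are independent, with $\mathbb E\eta_k=0$ and $\mathbb E\eta_k^2=2\sigma^2$.

The hyperparameters are formed from positive estimates $\hat L$ and $\hat\sigma$, whose errors are measured by $K_1$ and $K_2$:

$$h=\frac1{4\hat L(n+4)},\qquad \mu=\left(\frac{8\hat\sigma^2n}{\hat L^2(n+6)^3}\right)^{1/4},\qquad K_1:=\frac{L^2}{\hat L^2},\qquad K_2:=\frac{\sigma^2}{\hat\sigma^2}. \tag{2}$$

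STARS [1] is the case $S=\mathbb R^P$.

### 1.2. Dimension Reduction via the Active Subspace (AS) Method

Let $\pi$ be a probability density for which $\nabla f$ is square integrable, and let $W:=\int\nabla f\,\nabla f^\top\pi$. Denote the eigenvalues of $W$ by $q_1\ge\dots\ge q_P$, and collect orthonormal eigenvectors $v^1,\dots,v^P$ in a matrix $V$.

ASTARS is (1) with $S=\mathcal A:=\operatorname{span}\{v^1,\dots,v^j\}$. The last phase of FAASTARS is (1) with $S=\tilde{\mathcal A}$, the span of the first $j$ columns of an orthogonal matrix $\tilde V$ satisfying $\|V-\tilde V\|_2\le\delta$. We count iterations from the start of that phase. As in the analysis in [7], $x_0$, $S$, $\hat L$ and $\hat\sigma$ are given and fixed, and the noise in (1) is independent of them.

Let $\Pi$ be the orthogonal projection onto $S$, let $\Pi^\perp:=I-\Pi$, and put

$$R:=\|\Pi(x_0-x^*)\|,\qquad r:=\|\Pi^\perp(x_0-x^*)\|,\qquad x_S^*:=\Pi x^*+\Pi^\perp x_0,\qquad \phi_k:=\mathbb Ef(x_k).$$

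The main result of [7], FAASTARS Theorem 4, asserts that for $0<K_1<4$ and $N\ge1$,

$$\frac1N\sum_{k=0}^{N-1}(\phi_k-f^*)\le T_N+T_\sigma+r\,\Gamma, \tag{3}$$

where

$$T_N:=\frac{4L(n+4)R^2}{\sqrt{K_1}(2-\sqrt{K_1})N},\qquad T_\sigma:=\frac{4\sigma(n+4)\,C_5}{\sqrt{2K_2}\,(2-\sqrt{K_1})},$$

$$C_5:=0.036\sqrt{K_1}+1.034\,\frac{3K_1+K_2}{16},\qquad \Gamma:=\delta\sqrt{q_1+\dots+q_j}+\sqrt{q_{j+1}+\dots+q_P}.$$

STARS Theorem 4.5 (Modified) of [7] is the case $S=\mathbb R^P$, where $r=0$. ASTARS Theorem 5 of [7] is the case $\delta=0$, $K_1=K_2=1$, with $T_\sigma$ replaced by the smaller value

$$T_\sigma':=\frac{3\sigma(n+4)}{5\sqrt2}.$$

∗ ∗ ∗

The Methods section (2) explains our argument and states the theorem. The Results section (3) gives a counterexample to (3) and two families for which (3) holds. The Conclusion and Discussion section (4) compares the argument with earlier ones. The theorem is proved in the Technical Report.

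## 2. Methods

### 2.1. Expanding at the Trial Point

The analyses in [1, 7, 9] view (1) as a stochastic gradient method for the smoothed function $f_\mu(x)=\mathbb Ef(x+\mu u)$, and then translate back to $f$.

We instead expand $f$ itself at the trial point $z=x_k+\mu u_k$ and compare with an arbitrary point $y$. Convexity and smoothness supply a negative multiple of $\mathbb E\|\nabla f(z)-\nabla f(y)\|^2$, which cancels the part of the step's second moment that depends on the iterate. Because $y$ need not be a minimizer, the subspace methods follow by restricting $f$ to $x_0+S$ and taking $y=x_S^*$.

### 2.2. Statement of Convergence

Call a point $z$ *typical* if

$$\|\Pi^\perp\nabla f(z)\|^2\le\int\|\Pi^\perp\nabla f\|^2\,\pi .$$

The proof of (3) in [7] relies on two properties that do not follow from the definitions.

- **(A1)** The point $x_S^*$ minimizes $f$ on $x_0+S$. This is used in ASTARS Corollary 3 and FAASTARS Corollary 2, to bound a squared gradient by $2L(f(x_k)-f(x_S^*))$.
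- **(A2)** A mean value point $z\in[x^*,x_S^*]$, satisfying $f(x_S^*)-f^*=\langle\nabla f(z),x_S^*-x^*\rangle$, is typical. This is used in ASTARS Corollary 4 and FAASTARS Corollary 3, where the squared gradient at this one point is replaced by its average.

Part (a) below needs neither.

**Main Theorem.** *Assume (i.) and (ii.), and run (1) with the hyperparameters (2), where $0<K_1<4$ and $K_2>0$.*

*(a) For every $S$, every $x_0$ and every $N\ge1$,*

$$\frac1N\sum_{k=0}^{N-1}(\phi_k-f^*)\le T_N+T_\sigma+\Delta, \tag{4}$$

*where*

$$\Delta:=f(x_S^*)-f^*+\frac{\|\Pi\nabla f(x_S^*)\|^2}{2L}\ \le\ r\,\|\Pi^\perp\nabla f(x_S^*)\|. \tag{5}$$

*If $K_1=K_2=1$, then $T_\sigma$ may be replaced by $T'_\sigma$.*

*(b) Let $S=\tilde{\mathcal A}$, or let $S=\mathcal A$ and $\delta=0$. If $x_S^*$ is typical, or if (A1) and (A2) hold, then $\Delta\le r\Gamma$. Hence FAASTARS Theorem 4 and ASTARS Theorem 5 of [7] hold as printed in either case.*

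**Remark.** For $S=\mathbb R^P$ we have $\Delta=0$, so part (a) contains STARS Theorem 4.5 (Modified) with no added hypothesis.

## 3. Results

**Example 1. (The printed bound fails.)** Let $P=2$, $c\ge1$, and

$$f(\lambda)=\sqrt{1+c^2\lambda_1^2+\lambda_2^2}.$$

This function is convex, with $L=c^2$, $x^*=0$ and $f^*=1$. Let $\pi$ be standard Gaussian or uniform on $[-1,1]^2$. By symmetry $W$ is diagonal. As $c\to\infty$, Fatou's lemma and dominated convergence give

$$W_{11}=\int\frac{c^4\lambda_1^2}{f^2}\,\pi\to\infty,\qquad W_{22}=\int\frac{\lambda_2^2}{f^2}\,\pi\to0.$$

For large $c$, the AS is therefore the first coordinate axis. Take exact hyperparameters, $\tilde V=V$ and $\delta=1/q_1$, so that $\Gamma\to0$.

Start at $x_0=(0,t)$ with $t>0$. Then $T_N=0$, $T_\sigma<5\sigma$ and $r=t$. The second coordinate never changes, so

$$\phi_k-f^*\ge\sqrt{1+t^2}-1\qquad\text{for all }k. \tag{6}$$

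With $t=1$ and $\sigma=0.01$, inequality (3) would imply $\sqrt2-1\le0.05+\Gamma$, which is false for large $c$. Thus FAASTARS Theorem 4 and ASTARS Theorem 5 fail for every $N$, even though (A1) holds here. Multiplying $r\Gamma$ by an absolute constant does not repair them.

Now fix $c$ and let $t\to\infty$. The right-hand side of (5) equals $t^2/\sqrt{1+t^2}$, which is asymptotic to the lower bound in (6). Hence the coefficient $1$ on the corrected term cannot be lowered.

**Example 2. (Exact active subspaces.)** Suppose $\pi>0$ on $\mathbb R^P$, $q_{j+1}=\dots=q_P=0$ and $S=\mathcal A$. The continuous function $\Pi^\perp\nabla f$ then vanishes identically, so $\Delta=0$ and (3) holds. This covers ASTARS on Examples 1–3 of [7].

**Example 3. (Quadratics.)** Suppose $\nabla f(\lambda)=H(\lambda-x^*)$ and the covariance matrix of $\pi$ is at least $r^2I$. Since $\|x_S^*-x^*\|=r$,

$$\int\|\Pi^\perp\nabla f\|^2\pi\ \ge\ r^2\|\Pi^\perp H\|_F^2\ \ge\ \|\Pi^\perp\nabla f(x_S^*)\|^2 .$$

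So $x_S^*$ is typical, and (3) holds for both exact and estimated subspaces.

## 4. Conclusion and Discussion

The closest earlier proof is that of Chen and Wild [1] for STARS with exact hyperparameters. It adapts the argument of Nesterov and Spokoiny [9], on which [6] also builds. The authors in [7] extend it to estimated hyperparameters and then rerun it for each subspace method. Table 1 lists what the present argument removes.

**Table 1. Ingredients of the proofs**

| Task | In [1, 7, 9] | Here |
|---|---|---|
| Mean of a step | Gradient formula, convexity and two approximation bounds for $f_\mu$ | Integration by parts and one subtraction |
| Second moment | Bounds on general and weighted Gaussian moments, then an oracle error theorem and a further lemma | Chi-square moments, the triangle inequality and Cauchy–Schwarz |
| Subspace methods | Two more passes through the recursion, using (A1) | Restriction of $f$ |
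| Inactive variables | Mean value theorem, (A2) and two lemmas from [3] | One convexity inequality and one trace |

The individual tools are known. Telescoping the squared distance and the Gaussian gradient identity are as in [9]. Expanding at a shifted point is familiar from inexact oracles [5]. Absorbing a second moment by cocoercivity is an established technique for stochastic gradient descent; see [4, Theorem 4.1] and the references there. The exact factor $n+2$ is classical and appears in the AS setting in [2], and the trace identity is essentially [3, Lemma 2.2].

Our contribution is to apply cocoercivity between the trial point and an arbitrary comparison point, so that one recursion handles all three algorithms, and to correct (3). Like the proofs in [7], ours do not address multiplicative noise or retraining of the subspace.

## References

[1] R. Chen and S. M. Wild, *Randomized derivative-free optimization of noisy convex functions*, arXiv:1507.03332 (2015).

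[2] K. Choromanski, A. Pacchiano, J. Parker-Holder and Y. Tang, *From complexity to simplicity: adaptive ES-active subspaces for blackbox optimization*, arXiv:1903.04268 (2019).

[3] P. G. Constantine, E. Dow and Q. Wang, *Active subspace methods in theory and practice: applications to kriging surfaces*, SIAM J. Sci. Comput. 36 (2014), A1500–A1524.

[4] D. Cortild, L. Ketels, J. Peypouquet and G. Garrigos, *Bias-optimal bounds for stochastic gradient descent*, arXiv:2505.17965 (2025).

[5] O. Devolder, F. Glineur and Yu. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program. 146 (2014), 37–75.

[6] S. Ghadimi and G. Lan, *Stochastic first- and zeroth-order methods for nonconvex stochastic programming*, SIAM J. Optim. 23 (2013), 2341–2368.

[7] J. R. Hall and V. Carey, *Accelerating derivative-free optimization with dimension reduction and hyperparameter learning*, arXiv:2101.07444 (2021).

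[8] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[9] Yu. Nesterov and V. Spokoiny, *Random gradient-free minimization of convex functions*, Found. Comput. Math. 17 (2017), 527–566.

## Technical Report

We first record the elementary facts we need. We then analyze STARS, and finally deduce the Main Theorem.

### T.1. Preliminaries

For convex $f$ with $L$-Lipschitz gradient and all points $a,b$,

$$\frac{\|\nabla f(a)-\nabla f(b)\|^2}{2L}\le f(a)-f(b)-\langle\nabla f(b),a-b\rangle\le\frac L2\|a-b\|^2 \tag{T1}$$

(see [8, Theorem 2.1.5]). The upper bound follows by integrating $\nabla f$ along $[b,a]$. For the lower bound, call the middle expression $\psi(a)$. It is nonnegative and has an $L$-Lipschitz gradient, so $0\le\psi(a-\nabla\psi(a)/L)\le\psi(a)-\|\nabla\psi(a)\|^2/(2L)$.

For $u\sim N(0,I_n)$ and $g\in\mathbb R^n$,

$$\mathbb E\|u\|^2=n,\qquad \mathbb E\|u\|^6=n(n+2)(n+4),\qquad \mathbb E\big[\langle g,u\rangle^2\|u\|^2\big]=(n+2)\|g\|^2. \tag{T2}$$

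The first two are chi-square moments. By rotation invariance, the third expectation is $\|g\|^2\,\mathbb E\|u\|^4/n$, and $\mathbb E\|u\|^4=n(n+2)$.

Integrating by parts in each coordinate of $u$ gives Stein's identity,

$$\mathbb E\left[\frac{f(x+\mu u)-f(x)}{\mu}\,u\right]=\mathbb E\,\nabla f(x+\mu u). \tag{T3}$$

There are no boundary terms, since $\nabla f$ grows at most linearly. The same growth bound shows inductively that the iterates are square integrable, so all expectations below are finite.

### T.2. STARS Convergence with Estimated Hyperparameters

In this subsection, $f$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient, and $S=\mathbb R^n$. We do not require $f$ to have a minimizer.

**STARS Theorem 1.** *Let $h,\mu>0$ and $2hL(n+2)\le\theta<1$. For every $y\in\mathbb R^n$ and $N\ge1$, the iterates (1) satisfy*

$$\frac1N\sum_{k=0}^{N-1}\phi_k\le f(y)+\frac{\|\nabla f(y)\|^2}{2L}+\frac{\|x_0-y\|^2}{2hN}+B,$$

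*where*

$$B:=\frac{nL\mu^2}2+\frac{hL^2\mu^2(n+6)^3}{6(1-\theta)}+\frac{hn\sigma^2}{\mu^2}.$$

*Proof:* Condition on $x_k=x$, and write

$$u:=u_k,\qquad z:=x+\mu u,\qquad D:=\frac{f(z)-f(x)}\mu,\qquad G:=\big(\mathbb E\|\nabla f(z)-\nabla f(y)\|^2\big)^{1/2}.$$

First, expand $\|x_{k+1}-y\|^2$. The terms linear in $\eta_k$ have mean zero, so (T3) gives

$$\mathbb E\langle\nabla f(z),x-y\rangle=\frac{\|x-y\|^2-\mathbb E\|x_{k+1}-y\|^2}{2h}+\frac h2\,\mathbb E\|Du\|^2+\frac{hn\sigma^2}{\mu^2}. \tag{T4}$$

Second, subtract the lower bound in (T1) at $(a,b)=(y,z)$ from the upper bound at $(a,b)=(x,z)$, and take expectations:

$$f(x)-f(y)\le\mathbb E\langle\nabla f(z),x-y\rangle+\frac{nL\mu^2}2-\frac{G^2}{2L}. \tag{T5}$$

Third, (T1) gives $|D-\langle\nabla f(x),u\rangle|\le L\mu\|u\|^2/2$, and we also have $\|\nabla f(x)-\nabla f(z)\|\le L\mu\|u\|$. By (T2) and the triangle inequality in mean square,

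$$\big(\mathbb E\|Du\|^2\big)^{1/2}\le\sqrt{n+2}\,\Big(\|\nabla f(x)\|+\tfrac12L\mu\sqrt{n(n+4)}\Big),\qquad \|\nabla f(x)\|\le G+\|\nabla f(y)\|+L\mu\sqrt n.$$

Put $w:=L\mu\sqrt n\,(1+\frac12\sqrt{n+4})$. Cauchy–Schwarz with the weights $\theta/2,\ \theta/2,\ 1-\theta$, together with $h(n+2)/\theta\le1/(2L)$, yields

$$\frac h2\,\mathbb E\|Du\|^2\le\frac{h(n+2)}2\big(G+\|\nabla f(y)\|+w\big)^2\le\frac{G^2+\|\nabla f(y)\|^2}{2L}+\frac{h(n+2)w^2}{2(1-\theta)}. \tag{T6}$$

By $(1+t)^2\le4+\frac43t^2$ and the AM–GM inequality,

$$(n+2)w^2\le\tfrac13L^2\mu^2\,n(n+2)(n+16)\le\tfrac13L^2\mu^2(n+6)^3.$$

When we combine (T4), (T5) and (T6), the terms in $G^2$ cancel, leaving

$$f(x)\le f(y)+\frac{\|\nabla f(y)\|^2}{2L}+\frac{\|x-y\|^2-\mathbb E\|x_{k+1}-y\|^2}{2h}+B.$$

Take full expectations and average over $k=0,\dots,N-1$. The squared distances telescope. ∎

The next statement is the arithmetic needed to match the constants of [7].

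**STARS Corollary 2.** *For the hyperparameters (2) with $0<K_1<4$, STARS Theorem 1 applies with $\theta=\sqrt{K_1}/2$. Moreover, $R^2/(2hN)\le T_N$ and $B\le T_\sigma$. If $K_1=K_2=1$, then $B\le T_\sigma'$.*

*Proof:* We have $2hL(n+4)=\theta<1$ and $R^2/(2hN)=(1-\theta)T_N$. Substituting (2) gives

$$B=\sqrt2\,\hat\sigma(n+4)\left[\alpha_n\sqrt{K_1}+\beta_n\left(\frac{K_1}{12(1-\theta)}+\frac{K_2}{16}\right)\right],\qquad T_\sigma=\sqrt2\,\hat\sigma(n+4)\,\frac{C_5}{1-\theta},$$

where

$$\alpha_n:=\frac1{n+4}\left(\frac n{n+6}\right)^{3/2},\qquad \beta_n:=\frac{\sqrt{n(n+6)^3}}{(n+4)^2}.$$

The derivative of $\log\alpha_n$ has the sign of $36+3n-n^2$, so the maximum over integers occurs at $7$ or $8$. Both $\alpha_7^2=343/265837$ and $\alpha_8^2=4/3087$ are less than $0.036^2$. AM–GM applied to $\frac32n,\ n+6,\ n+6,\ n+6$ gives $\beta_n^2\le\frac23(\frac98)^4<1.034^2$.

Since $\frac1{12}\le\frac3{16}$, the bracket is at most $C_5/(1-\theta)$. If $K_1=K_2=1$, it is at most $0.036+1.034(\frac16+\frac1{16})<\frac3{10}$, and $T_\sigma'=\frac3{10}\sqrt2\,\sigma(n+4)$. ∎

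### T.3. ASTARS and FAASTARS Convergence

*Proof of the Main Theorem:* Write $y:=x_S^*$, so that $x_0-y=\Pi(x_0-x^*)$ and $y-x^*=\Pi^\perp(x_0-x^*)$.

(a) Identify $x_0+S$ isometrically with $\mathbb R^n$. The restriction of $f$ to this set is convex, its gradient $\Pi\nabla f$ is $L$-Lipschitz, and (1) is STARS for that restriction. Since $y\in x_0+S$ and $\|x_0-y\|=R$, STARS Theorem 1 and STARS Corollary 2 give (4), including the version with $T_\sigma'$.

Since $\nabla f(x^*)=0$, the lower bound in (T1) at $(a,b)=(x^*,y)$ gives (5):

$$\Delta\le f(y)-f^*+\frac{\|\nabla f(y)\|^2}{2L}\le\langle\nabla f(y),y-x^*\rangle\le r\,\|\Pi^\perp\nabla f(y)\|.$$

(b) For $i\le j$, the $i$-th column $\tilde v^i$ of $\tilde V$ lies in $S$ (take $\tilde V=V$ when $S=\mathcal A$). Thus $\|\Pi^\perp v^i\|=\|\Pi^\perp(v^i-\tilde v^i)\|\le\delta$, and

$$\int\|\Pi^\perp\nabla f\|^2\pi=\operatorname{tr}(\Pi^\perp W)=\sum_{i=1}^Pq_i\|\Pi^\perp v^i\|^2\le\delta^2\sum_{i\le j}q_i+\sum_{i>j}q_i\le\Gamma^2.$$

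If $y$ is typical, (5) now gives $\Delta\le r\Gamma$. If instead (A1) and (A2) hold, then $\Pi\nabla f(y)=0$, and at the mean value point $z$,

$$\Delta=f(y)-f^*=\langle\nabla f(z),y-x^*\rangle\le r\,\|\Pi^\perp\nabla f(z)\|\le r\Gamma.\qquad∎$$

**Remark.** Suppose $T_\sigma$ and $\Delta$ are each at most $\epsilon_{\rm tol}/3$. The proof gives (4) with $R^2/(2hN)$ in place of $T_N$, so $\mathbb E\min_{k<N}f(x_k)-f^*\le\epsilon_{\rm tol}$ as soon as

$$N\ge\frac{6L(n+4)R^2}{\sqrt{K_1}\,\epsilon_{\rm tol}}.$$

With $n=P$ for STARS and $n=j$ for ASTARS and FAASTARS (after its burn-in), this recovers the iteration counts of [7], without the factor $(2-\sqrt{K_1})^{-1}$.
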